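\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IT}{\mathrm{IT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\title{\bf On the smoothed number of iterations of the generalized Newton method for absolute value equations with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{quote}
{\bf Abstract:} Tang, Zheng, Chen, Yu and Han [arXiv:2207.04492] proved that the generalized Newton method (GNM) solves $Ax-|x|=b$ within $2n+2$ iterations if $A-I$ is an $M$-matrix, or an irreducible singular $M$-matrix with a strictly compatible right-hand side. We study the smoothed complexity of GNM for the same two classes. Scale the unknowns so that $A-I$ has nonnegative row sums, let $R\ge0$ bound the components of the solution from above, and shift the $n$ kinks of the equation by independent Laplace variables of scale $\sigma$. From the worst admissible starting point, GNM then solves the shifted equation exactly in $O(R/\sigma+\log n)$ expected iterations, whatever the conditioning and sparsity of $A-I$. This bound is optimal for $R/\sigma\le n$. If the scaled matrix is symmetric, the dependence on $R/\sigma$ improves to $\sqrt{R/\sigma}$, up to factors logarithmic in $n$ and in the condition number, and the exponent $1/2$ is optimal. Gaussian shifts give the same upper bounds with $\sigma/\sqrt{\log n}$ in place of $\sigma$. The upper bounds also hold for the primal-dual active set method on $M$-matrix obstacle problems with a perturbed obstacle, and so for policy iteration in optimal stopping.
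\end{quote}

\section{Introduction}
The subject of this paper is the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
with $A\in\mathbb{R}^{n\times n}$, $b\in\mathbb{R}^n$ and the absolute value taken entry by entry. It is a reformulation of the linear complementarity problem \cite{MM06}, and it also arises in the simulation of free-surface flows \cite{BC08}. A survey is given in \cite{survey}.

A standard solver for AVE~\eqref{eq:ave} is the generalized Newton method (GNM) of Mangasarian \cite{Man09}, which freezes the signs of the current iterate and solves a linear system. It converges from every starting point if $\|A^{-1}\|<1/3$ \cite{BFP16,GBRS15}, and it stops within $n+1$ iterations if $\|A^{-1}\|_\infty<1/2$ \cite{GBRS15,RR}. Building on Brugnano and Casulli \cite{BC08}, Tang et al.\ \cite{Tang} replaced such norm conditions by an $M$-matrix condition on $A-I$, which allows $A-I$ to be ill conditioned or singular, and proved termination within $2n+2$ iterations. Guo \cite{Guo} revisited both cases. For obstacle problems with an $M$-matrix, the corresponding iteration is known as Chandrasekaran's method \cite{Cha70}, the primal-dual active set method \cite{HIK02} or Howard's policy iteration \cite{BMZ09}, and the known termination bounds are again linear in $n$.

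These bounds have the right order in the worst case, and iteration counts can indeed grow under mesh refinement \cite{PH26}. On the other hand, the experiments in \cite{Tang} need at most three iterations for $n$ up to $10^4$. This raises the question of how robust the slow instances are. Smoothed analysis \cite{ST04} makes the question precise: an adversary chooses the instance, and the instance is then perturbed at random.

We let the adversary choose any matrix and right-hand side allowed in \cite{Tang}, scaled so that $A-I$ has nonnegative row sums. Only the positions of the $n$ kinks are perturbed. Let $R\ge0$ be an upper bound for the components of the unperturbed solution, and let $\IT$ be the number of iterations in which GNM solves the perturbed equation exactly, from the worst admissible starting point. For Laplace noise of scale $\sigma$ we prove
\begin{equation}\label{eq:intro1}
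\EE\,\IT=O\Big(\frac R\sigma+\log n\Big)
\end{equation}
with an absolute constant. Thus, at any fixed relative noise level $\sigma/R$, the linear bound of \cite{Tang} becomes logarithmic for every matrix of the two classes. If $A$ is symmetric and $\kappa$ is the ratio of the largest to the smallest positive eigenvalue of $A-I$, we also prove
\begin{equation}\label{eq:intro2}
\EE\,\IT=O\Big(\Big(\sqrt{\frac{R\log n}{\sigma}}+\log n\Big)\log(n\kappa)\Big).
\end{equation}
For Gaussian noise, $\sigma$ is replaced by $\sigma/\sqrt{\log n}$. Examples show that \eqref{eq:intro1} is optimal for $R/\sigma\le n$, that its Gaussian version is optimal for $R/\sigma\le\sqrt n$, and that \eqref{eq:intro2} is optimal up to logarithmic factors for $R/\sigma\le n^2$. Some assumption on the tail of the noise is necessary, since uniform noise can leave $\Omega(\sqrt n)$ iterations.

We know of no earlier smoothed bound for GNM on these classes. For policy iteration on general Markov decision processes, Ye's polynomial bound \cite{Ye11} depends on the discount factor, and Christ and Yannakakis \cite{CY23} showed that the smoothed complexity is superpolynomial. The nearly linear time algorithm of \cite{CPW21} for obstacle problems with symmetric Laplacians is a different method and returns approximate solutions. The closest probabilistic work is the smoothed analysis of left-to-right maxima by Damerow et al.\ \cite{DM12}, where the contrast between Gaussian and uniform noise already appears. Our lower bounds for bidiagonal matrices reduce to counting such maxima.

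The proof rests on two observations. After a suitable conditioning, the positive components of the solution are independent. Moreover, a sign can stay wrong for $k$ iterations only if a random walk, whose law does not involve the noise, can meet $k$ \emph{distinct} components lying in narrow ranges. We also use several known devices: the interpretation of penalized obstacle problems by optimal stopping \cite{DW02}, an isolation argument \cite{BV06}, the stability of exponential densities under shifts \cite{KV05}, and truncated test functions \cite{KS80}.

Section~\ref{sec:pre} describes the model. The upper bounds are proved in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\textbf{Notation.} Throughout, $n\ge2$, $\log$ is the natural logarithm, and $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Inequalities between vectors or matrices are entrywise, $\one$ is the vector of ones, $e_i$ is the $i$th unit vector, and $x^+=\max\{x,0\}$. We put $\mathcal D(x)=\mathrm{diag}(\mathrm{sign}(x))$, with $\mathrm{sign}(0)=0$, and $Z(x)=(I+\mathcal D(x))/2$, so that $Z(x)x=x^+$. The spectral norm and spectral radius are $\|\cdot\|$ and $\rho(\cdot)$. The indicator of an event $E$ is $[E]$.

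\section{Preliminaries}\label{sec:pre}
A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a nonsingular $Z$-matrix with a nonnegative inverse. Standard facts about these matrices and the Perron--Frobenius theorem can be found in \cite{BP94}. Let $\bar b$ be the unperturbed right-hand side. As in \cite{Tang}, we suppose that one of the following conditions holds:
\begin{subequations}\label{eq:cond}
\begin{gather}
\text{$A-I$ is an $M$-matrix;}\label{eq:conda}\\
\parbox{11.5cm}{the null space of $A^\top-I$ is spanned by a vector $v>0$ with $v^\top\bar b<0$, and $A-I+D$ is an $M$-matrix for every nonzero diagonal $D\ge0$.}\label{eq:condb}
\end{gather}
\end{subequations}
We also use the normalization
\begin{equation}\label{eq:norm}
(A-I)\one\ge0.
\end{equation}

\begin{Remark}
Condition \eqref{eq:norm} only fixes the units of the unknowns, because there is always a vector $p>0$ with $(A-I)p\ge0$. Under \eqref{eq:conda}, take $p=(A-I)^{-1}\one$. Under \eqref{eq:condb}, the nonnegative matrix $2(A+I)^{-1}$ has the positive left eigenvector $v$ with eigenvalue $1$. Its right Perron vector $p\ge0$ therefore satisfies $(A-I)p=0$, and $p_i=0$ would make $A-I+e_ie_i^\top$ singular. The substitution $x=\mathrm{diag}(p)x'$, followed by division of row $i$ by $p_i$, preserves \eqref{eq:cond} and the signs of all iterates, and it yields \eqref{eq:norm}. The noise level, the bound $R$ and any symmetry assumption refer to the scaled equation.
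\end{Remark}

The perturbed right-hand side is
\begin{equation}\label{eq:pert}
b=\bar b-(A-I)\xi,
\end{equation}
where $\xi_1,\dots,\xi_n$ are independent. Unless another distribution is named, their densities $\varphi_i$ satisfy
\begin{equation}\label{eq:noise}
\varphi_i(y+t)\ge e^{-t/\sigma}\varphi_i(y)\qquad(y\in\mathbb R,\ t\ge0).
\end{equation}
Examples are the Laplace density $e^{-|y|/\sigma}/(2\sigma)$ and the exponential and logistic densities of scale $\sigma$. Integrating \eqref{eq:noise} over $t$ gives $\varphi_i\le1/\sigma$.

\begin{Remark}
With $y=x+\xi$, the perturbed AVE reads
$$(A-I)y+2\min\{y-\xi,0\}=\bar b,$$
so the $i$th kink has moved from $0$ to $\xi_i$. In the form used in \cite{BC08} it is $\max\{0,\eta+\xi\}+T\eta=-\bar b/2$, with $\eta=-y$ and $T=(A-I)/2$. Under \eqref{eq:condb} we have $v^\top b=v^\top\bar b$, so solvability is never lost. Lemma~\ref{lem:mono} shows that the solution moves by at most $2\|\xi\|_\infty$, however ill conditioned $A-I$ is. Independent noise added directly to $\bar b$ has neither property in general, and we make no claim about it.
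\end{Remark}

\begin{Algorithm}[GNM \cite{Man09}]
Choose $x^0\in\mathbb R^n$ and compute
\begin{equation}\label{eq:gnm}
x^{k+1}=[A-\mathcal D(x^k)]^{-1}b,\qquad k=0,1,2,\dots,
\end{equation}
until an iterate solves AVE~\eqref{eq:ave}.
\end{Algorithm}

It is convenient to work with the more general equation and iteration
\begin{equation}\label{eq:fix}
x=q+Kx^+,\qquad x^{k+1}=q+KZ(x^k)x^{k+1},\qquad q=\bar q-(I-K)\xi,
\end{equation}
under the following assumption:
\begin{equation}\label{eq:K}
\parbox{11.5cm}{$K\ge0$ and $K\one\le\one$. Either $\rho(K)<1$, or (the \emph{singular case}) $K$ is irreducible and stochastic and its stationary vector $v>0$ satisfies $v^\top\bar q<0$.}
\end{equation}

\begin{Lemma}\label{lem:red}
Assume \eqref{eq:cond}--\eqref{eq:pert}, and put $K=2(A+I)^{-1}$ and $\bar q=(A+I)^{-1}\bar b$. Then AVE~\eqref{eq:ave} and GNM~\eqref{eq:gnm} take the form \eqref{eq:fix}, and \eqref{eq:K} holds.
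\end{Lemma}
\begin{proof}
The first claim follows from $A+I-2Z=(A+I)(I-KZ)$. Since $A+I$ is an $M$-matrix and $(A+I)\one\ge2\one$, we have $K\ge0$ and $K\one\le\one$. Under \eqref{eq:conda}, $I-K$ is nonsingular, so $\rho(K)<1$. Under \eqref{eq:condb}, $v^\top K=v^\top$. Hence $K\one=\one$ and $v^\top\bar q=v^\top\bar b/2<0$. Suppose that $K$ had a nonempty proper closed set of states, with diagonal indicator matrix $Z$. Then $\rho(KZ)=1$, so $A-I+2(I-Z)$ would be singular. Thus $K$ is irreducible.
\end{proof}

A starting point is \emph{admissible} unless we are in the singular case and $x^0>0$. The first part of the next lemma is the argument of \cite{BC08,Tang}, written for \eqref{eq:fix}.

\begin{Lemma}\label{lem:mono}
Assume \eqref{eq:K}.
\begin{itemize}
\item[(1)] The equation in \eqref{eq:fix} has a unique solution $x^*$. For admissible $x^0$, all iterates are well defined and admissible, $x^1\le x^2\le\cdots\le x^*$, and $x^{2n+2}=x^*$. In the singular case, $x^*$ has a negative entry.
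\item[(2)] If $\bar x$ is the solution for $\xi=0$, then $\|x^*+\xi-\bar x\|_\infty\le\|\xi\|_\infty$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $Z$ be diagonal with $0\le Z\le I$. Then $\rho(KZ)<1$ and $(I-KZ)^{-1}\ge0$, except when $Z=I$ in the singular case. In the singular case, $x=q+KZx$ implies $v^\top(I-Z)x=v^\top\bar q<0$. So every $x^k$ with $k\ge1$, and every solution, has a negative entry. Thus the iteration is well defined in both cases.

Write $Z_k=Z(x^k)$. For $k\ge1$,
$$(I-KZ_k)(x^{k+1}-x^k)=K\big((x^k)^+-Z_{k-1}x^k\big)\ge0.$$
Hence $x^k$ and $Z_k$ are nondecreasing, and $Z_{k+1}=Z_k$ for some $k\le2n+1$. Then $x^{k+1}$ is a solution, and the iteration is stationary from there on.

If $x$ is a solution and $y\ge q+Ky^+$, then $(I-KZ(x))(y-x)\ge0$, so $y\ge x$. This proves uniqueness. Now take $y=\bar x+\zeta$ with $\zeta=\|\xi\|_\infty\one-\xi\ge0$. Then
$$q+Ky^+\le q+K\bar x^++K\zeta=\bar x-\xi+\|\xi\|_\infty K\one\le y,$$
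so $x^*\le y$. Exchanging the two equations gives the other half of (2).
\end{proof}

From now on, $R\ge0$ is a number with $\bar x\le R\one$, and
$$\IT=\max_{x^0\text{ admissible}}\ \min\{k:x^k=x^*\}.$$
The starting point may therefore depend on the noise.

\section{Main Results}\label{sec:main}
All results of this section concern \eqref{eq:fix} under \eqref{eq:K}. By Lemma~\ref{lem:red}, they apply to GNM under \eqref{eq:cond}--\eqref{eq:pert}. Put
$$u=(x^*)^+,\qquad S=\{i:x^*_i>0\},$$
and let $\mathcal G$ be the $\sigma$-field generated by $S$ and the values $\xi_i$, $i\notin S$.

\begin{Lemma}\label{lem:prob}
\begin{itemize}
\item[(1)] Almost surely, no iterate $x^k$ with $k\ge1$ has a zero entry, for any admissible $x^0$.
\item[(2)] $\PP(0<u_i\le\varepsilon)\le\varepsilon/\sigma$ for all $i$ and $\varepsilon>0$.
\item[(3)] The vector $y=x^*+\xi$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $u_i$, $i\in S$, are independent, and the density of $u_i$ is proportional to $\varphi_i(y_i-t)$ on $t>0$.
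\end{itemize}
\end{Lemma}
\begin{proof}
(1) Each entry of such an iterate equals $w^\top\bar q-w^\top(I-K)\xi$, where $w^\top\ne0$ is a row of one of finitely many matrices $(I-KZ)^{-1}$. If $w^\top(I-K)\ne0$, the entry vanishes with probability zero. Otherwise we are in the singular case, $w$ is a multiple of $v$, and $w^\top\bar q\ne0$.

(2) Fix $\xi_j$ for all $j\ne i$. If $x_i^*>0$ and $t\ge0$, then $x^*+te_i$ is the solution for the noise $\xi-te_i$. So the values of $\xi_i$ for which $0<u_i\le\varepsilon$ lie in an interval of length $\varepsilon$. Now use $\varphi_i\le1/\sigma$.

(3) Fix a set $S_0$, proper in the singular case, with diagonal indicator matrix $Z$. Let $x$ solve $x=q+KZx$. Then $y=x+\xi$ satisfies
$$y=\bar q+K(I-Z)\xi+KZy,$$
so $y$ depends only on the $\xi_i$ with $i\notin S_0$. By uniqueness, $S=S_0$ holds exactly when $\xi_i\ge y_i$ for all $i\notin S_0$ and $\xi_i<y_i$ for all $i\in S_0$, and then $x=x^*$. Once the $\xi_i$ with $i\notin S_0$ are given, this event restricts each remaining $\xi_i$ separately.
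\end{proof}

We discard the null event in Lemma~\ref{lem:prob}(1). For a given starting point, let $T_i$ be the number of indices $k\ge1$ with $x_i^k<0$. By monotonicity, for $k\ge1$ we have $x_i^k<0$ if and only if $T_i\ge k$. Moreover, $T_i$ is finite if and only if $i\in S$. Hence
\begin{equation}\label{eq:stop}
T_i\le k\ \text{ for all }i\in S\quad\Longrightarrow\quad x^{k+2}=x^*\qquad(k=0,1,2,\dots).
\end{equation}

Fix a vector $\beta\ge0$ and put $z=u-\beta$. We call $\beta$ a \emph{barrier} if $(K\beta)_i\le\beta_i$ whenever $z_i>0$. The zero vector is a barrier, and it is the only one needed for \eqref{eq:intro1}. Define the thresholds
$$\theta_s=\sigma\log(1+2^s),\qquad s\in\mathbb Z.$$
An index $i$ with $z_i>0$ has \emph{class} $c(i)=s$ if $\theta_{s-1}<z_i\le\theta_s$. Other indices have no class. Since $1/(1+t)$ is decreasing, $\theta_{s+1}-\theta_s\le2(\theta_s-\theta_{s-1})$, and so
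\begin{equation}\label{eq:width}
\theta_{s'}-\theta_{s-2}\le4\cdot2^{s'-s}(\theta_{s-1}-\theta_{s-2})\qquad(s'\ge s).
\end{equation}

Let $Y_0,Y_1,\dots$ be the Markov chain with transition matrix $K$. Missing probability goes to an absorbing state $\partial$, at which all vectors are set to zero. We write $\mathbf E_i$ for the expectation over this chain when $Y_0=i$, with the noise held fixed. For a path of the chain, define:
\begin{itemize}
\item $N_s$, the number of distinct states of class $s-1$ or $s$ that it visits before any state of class $s-2$;
\item $E_{s,j}$, the event that it visits $j$, and does so before any state of class $s-2$.
\end{itemize}
Put $\lambda=1/80$.

\begin{Lemma}\label{lem:rec}
Let $\beta$ be a barrier, and let $i$ have class $s$ and $T_i\ge1$. Then
\begin{equation}\label{eq:rec}
e^{\lambda T_i}\le4\,\mathbf E_i\Big(e^{\lambda N_s}\Big(1+\sum_{j:\ c(j)>s,\ T_j\ge1}2^{c(j)-s}\,[E_{s,j}]\,e^{\lambda T_j}\Big)\Big).
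\end{equation}
\end{Lemma}
\begin{proof}
Put $f^0=u$ and $f^k=u-Z(x^k)x^{k+1}$ for $k\ge1$. Then $f^k\le u$, and $f^k_j=u_j$ if $T_j\ge k$. For $k\ge1$, \eqref{eq:fix} gives $Kf^k=x^*-x^{k+1}$. If $T_j<k$, this equals $f^k_j$ at $j$. If $T_j>k$, then $x_j^{k+1}\le\min\{0,x^*_j\}$, so $(Kf^k)_j\ge u_j=f^k_j$. Therefore
\begin{equation}\label{eq:sub}
f^k_j\le(Kf^k)_j\qquad\text{whenever }k\ge1\text{ and }T_j\ne k.
\end{equation}

Run the chain from $i$ together with a counter, starting from $k_{-1}=T_i$. If $Y_t\ne\partial$ and $T_{Y_t}=k_{t-1}$, we say that a \emph{drop} occurs at time $t$ and put $k_t=k_{t-1}-1$. Otherwise $k_t=k_{t-1}$. Different drops occur at different states, because those states have different values of $T$. Let $\tau$ be the first time $t$ at which
\begin{itemize}
\item[(a)] $z(Y_t)\le\theta_{s-2}$, or
\item[(b)] a drop occurs at a state of class greater than $s$, or
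\item[(c)] $k_t=0$.
\end{itemize}
By \eqref{eq:K} and Lemma~\ref{lem:mono}, the chain almost surely reaches $\partial$ or leaves $S$. Thus $\tau$ is finite.

Let $W_t=f^{k_t}(Y_t)-\beta(Y_t)$. At a drop, $f^{k_t}(Y_t)=f^{k_{t-1}}(Y_t)=u(Y_t)$, so updating the counter never changes $W$. In particular $W_0=z_i$. For $t<\tau$ we have $k_t\ge1$, $T_{Y_t}\ne k_t$ and $z(Y_t)>0$. By \eqref{eq:sub} and the barrier property, $W_{\min\{t,\tau\}}$ is a bounded submartingale. Since $W_\tau\le z(Y_\tau)$ and $z_i>\theta_{s-1}$, optional stopping gives
\begin{equation}\label{eq:os}
\theta_{s-1}-\theta_{s-2}\le\mathbf E_i\big(z(Y_\tau)-\theta_{s-2}\big)^+.
\end{equation}

Consider a path that contributes to the right-hand side. Up to time $\tau$ it visits only states of class at least $s-1$, and all drops before $\tau$ occur in the classes $s-1$ and $s$. If (b) holds at $j=Y_\tau$, then $E_{s,j}$ occurs, $T_j\ge1$ and $T_i\le T_j+N_s$. Otherwise (c) holds, $c(Y_\tau)\le s$ and $T_i\le N_s$. Multiply \eqref{eq:os} by $e^{\lambda T_i}$ and apply \eqref{eq:width} in each of the two cases.
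\end{proof}

The next lemma is the main estimate.

\begin{Lemma}\label{lem:key}
Let $\beta\ge0$ be $\mathcal G$-measurable, and let $\Delta>0$, $0<\varepsilon\le\sigma$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds for all admissible starting points simultaneously. If $\beta$ is a barrier, and $z_j\le\Delta$ for every $j$ with $x^1_j<0$, then
\begin{equation}\label{eq:key}
T_i\le1200\Big(1+\frac\Delta\sigma+\log\frac{n\sigma}{\delta\varepsilon}\Big)\qquad\text{for every }i\text{ with }z_i>\varepsilon.
\end{equation}
\end{Lemma}
\begin{proof}
All probabilities are conditional on $\mathcal G$. By Lemma~\ref{lem:prob}(3), the variables $z_i$ are independent. By \eqref{eq:noise}, the density of $e^{z_i/\sigma}-1$ is nonincreasing on $(0,\infty)$ for $i\in S$. Hence the numbers $\pi_i(s)=\PP(c(i)=s)$, which vanish for $i\notin S$, satisfy
\begin{equation}\label{eq:ratio}
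\pi_i(s)\le2\pi_i(s-1),\qquad\sum_s\pi_i(s)\le1.
\end{equation}
Let $J$ be the set of classes that meet $(\varepsilon,\Delta]$. It consists of $H$ consecutive integers, where
\begin{equation}\label{eq:H}
H\le2+\frac{\Delta/\sigma+\log(\sigma/\varepsilon)}{\log2}.
\end{equation}

\emph{Step 1: a bound that does not involve $x^0$.} Suppose that the hypotheses on $\beta$ and $x^1$ hold, that $z_i>\varepsilon$ and that $T_i\ge1$. Substitute \eqref{eq:rec} into itself repeatedly. The classes increase strictly and stay in $J$, so the expansion is finite. It gives $e^{\lambda T_i}\le8^H\Psi$, where
$$\Psi=\sum_{r\ge0}\ \sum_{\substack{s_0<\dots<s_r\\ \text{in }J}}\ \sum_{i_0,\dots,i_r}\ \prod_{l=0}^r[c(i_l)=s_l]\ \prod_{l=0}^{r-1}\mathbf E_{i_l}\big(e^{\lambda N_{s_l}}[E_{s_l,i_{l+1}}]\big)\ \mathbf E_{i_r}e^{\lambda N_{s_r}}.$$
This variable depends only on the classes. We shall prove that
\begin{equation}\label{eq:Psi}
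\EE\,\Psi\le n\cdot128^H.
\end{equation}

\emph{Step 2: one term of $\Psi$.} Fix $s_0<\dots<s_r$ and distinct $i_0,\dots,i_r$, and condition on $c(i_l)=s_l$ for all $l$. Write the product of the expectations $\mathbf E_{i_l}$ as one expectation over independent paths $\gamma_0,\dots,\gamma_r$ that start at $i_0,\dots,i_r$. Their law does not depend on the noise, so we may fix them and average over the noise first. We may assume that $\gamma_l$ visits $i_{l+1}$ for every $l<r$. Let $B_l$ be the set of states that it visits earlier. Let $O$ be the set of indices other than $i_0,\dots,i_r$.

Let $E'$ be the event that, for every $l<r$, no state in $B_l\cap O$ has class $s_l-2$. It contains the intersection of the events $E_{s_l,i_{l+1}}$. The classes $s_l-2$ are distinct, so
\begin{equation}\label{eq:avoid}
\PP(E')=\prod_{j\in O}\Big(1-\sum_{l:\,j\in B_l}\pi_j(s_l-2)\Big)\le e^{r+1}\prod_{l<r}\exp\Big(-\sum_{j\in B_l}\pi_j(s_l-2)\Big).
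\end{equation}
The factor $e^{r+1}$ accounts for the $r+1$ indices outside $O$, by the second inequality in \eqref{eq:ratio}.

Let $N_l'$ be defined like $N_{s_l}$ for the path $\gamma_l$, but with all states outside $O$ ignored. Then $N_{s_l}\le N_l'+2$. Consider the indices $l$ for which $s_l$ lies in one fixed residue class modulo $3$. Their windows $\{s_l-2,s_l-1,s_l\}$ are disjoint. Condition on which of these windows, if any, contains the class of each state in $O$. By \eqref{eq:ratio}, a state in the $l$th window then has class $s_l-2$ with probability at least $1/7$, independently of all other states. So the corresponding $N_l'$ are conditionally independent, with $\PP(N_l'\ge m)\le(6/7)^m$, and
$$\EE\,e^{6\lambda N_l'}\le\frac1{7-6e^{6\lambda}}\le2.$$
H\"older's inequality over the three residue classes gives $\EE\,e^{2\lambda\sum_lN_l'}\le2^{(r+1)/3}$.

Combine this with \eqref{eq:avoid} by the Cauchy--Schwarz inequality. Since $e^{2\lambda}2^{1/6}e^{1/2}<2$, we obtain
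\begin{equation}\label{eq:term}
\EE\Big(\prod_{l\le r}e^{\lambda N_{s_l}}\prod_{l<r}[E_{s_l,i_{l+1}}]\Big)\le2^{r+1}\prod_{l<r}\exp\Big(-\frac12\sum_{j\in B_l}\pi_j(s_l-2)\Big).
\end{equation}

\emph{Step 3: summation.} Multiply \eqref{eq:term} by $\prod_l\pi_{i_l}(s_l)$ and average over the independent paths. The average factorizes over $l$. We now allow repeated indices and sum over $i_r,i_{r-1},\dots,i_1$, in this order. For a fixed path $\gamma_l$, list its states $j_1,j_2,\dots$ in the order of their first visits, and put $a_m=\pi_{j_m}(s_l-2)\le1$. By \eqref{eq:ratio}, the sum over $i_{l+1}$ is at most
\begin{align*}
2^{s_{l+1}-s_l+2}\sum_ma_me^{-(a_1+\dots+a_{m-1})/2}
&\le2^{s_{l+1}-s_l+2}\sqrt e\int_0^\infty e^{-t/2}\,dt\\
&\le16\cdot2^{s_{l+1}-s_l}.
\end{align*}
The last sum, over $i_0$, contributes at most $n$. Each sequence of classes thus contributes at most $n\,2^{r+1}16^r2^{s_r-s_0}\le n\cdot64^H$. There are at most $2^H$ sequences, which proves \eqref{eq:Psi}.

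By Markov's inequality, $8^H\Psi\le2^{10H}n/\delta$ with probability at least $1-\delta$. On this event $T_i\le80(10H\log2+\log(n/\delta))$, and \eqref{eq:H} gives \eqref{eq:key}.
\end{proof}

We can now state the bound for arbitrary matrices.

\begin{Theorem}\label{thm:gen}
Assume \eqref{eq:noise} and \eqref{eq:K}. Let $0<\delta<1$ and $\Lambda\ge\sigma\log(2n/\delta)$. Then
$$\PP\Big(\|\xi\|_\infty\le\Lambda\ \text{ and }\ \IT>C\,\frac{R+\Lambda}\sigma\Big)\le\delta.$$
\end{Theorem}
\begin{proof}
If $\|\xi\|_\infty\le\Lambda$, then $u\le(R+2\Lambda)\one$ by Lemma~\ref{lem:mono}(2). Put $\varepsilon=\sigma\delta/(2n)$. By Lemma~\ref{lem:prob}(2), with probability at least $1-\delta/2$ every $i\in S$ has $u_i>\varepsilon$. Apply Lemma~\ref{lem:key} with $\beta=0$, $\Delta=R+2\Lambda$ and failure probability $\delta/2$, and then use \eqref{eq:stop}.
\end{proof}

For symmetric matrices, we lead the iteration through a short sequence of barriers. The following deterministic lemma constructs them.

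\begin{Lemma}\label{lem:bar}
Let $M$ be a symmetric positive definite $Z$-matrix of order at most $n$, with $M\one\ge0$ and $\|M\|\|M^{-1}\|\le\kappa'$. Let $0<a\le\bar R\one$ and $0<h\le\bar R$. There are vectors $a=\beta^0\ge\beta^1\ge\cdots\ge0$ such that
\begin{itemize}
\item[(1)] $(M\beta^t)_i\ge0$ whenever $\beta^t_i<a_i$;
\item[(2)] $\beta_i^{t+1}\ge\beta_i^t-2h$ whenever $\beta^t_i\ge a_i-h$;
\item[(3)] $\beta^m\le h\one$ for $m=\lceil2\sqrt{\bar R/h}\,\rceil\,\lceil\log_2(n\kappa'\bar R/h)\rceil$.
\end{itemize}
\end{Lemma}
\begin{proof}
Write $\|x\|_M^2=x^\top Mx$. We have
$$x^\top My=\sum_{i<j}|M_{ij}|(x_i-x_j)(y_i-y_j)+\sum_i(M\one)_ix_iy_i.$$
So if $\psi$ is a nondecreasing $1$-Lipschitz function with $\psi(0)=0$, applied entrywise, then
\begin{equation}\label{eq:dir}
\|\psi(x)\|_M^2\le\psi(x)^\top Mx\le\|x\|_M^2.
\end{equation}

Let $D_t=\{i:\beta_i^t\ge a_i-h\}$. Define $\beta^{t+1}$ as the unique minimizer of $\|\beta\|_M^2$ subject to
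$$\beta\le a,\qquad\beta_i\ge\beta^t_i-2h\quad(i\in D_t).$$
Then (2) holds. The positive part of a feasible vector is feasible, so $\beta^{t+1}\ge0$ by \eqref{eq:dir}.

Write $M\beta^t=r^t-w^t$, with $r^t=(M\beta^t)^+$. By the optimality conditions, $w^t$ is supported where $\beta^t=a$, which is (1). Likewise, $r^{t+1}$ is supported on the indices $i\in D_t$ with $\beta_i^{t+1}=\beta^t_i-2h$. Put $d^t=\beta^t-\beta^{t+1}$. At an index with $d_i^t<0$ we have $w^t_i=0$ and $r_i^{t+1}=0$, so $(Md^t)_i\ge0$. Applying \eqref{eq:dir} to $-d^t$ with $\psi(s)=s^+$ shows that $d^t\ge0$.

Put $Q_t=\|\beta^t\|_M^2$ and $F_t=\one^\top r^t$. Since $d^t$ vanishes on the support of $w^{t+1}$,
\begin{equation}\label{eq:energy}
Q_t-Q_{t+1}=\|d^t\|_M^2+2(d^t)^\top r^{t+1}\ge\|d^t\|_M^2,\qquad Q_t\le(\beta^t)^\top r^t\le\bar RF_t.
\end{equation}

Let $\chi=\min\{(d^t-h\one)^+,h\one\}$. This vector equals $h$ on the support of $r^{t+1}$. It vanishes on $D_{t+1}$, and $D_{t+1}$ contains the supports of $w^{t+1}$, $w^{t+2}$ and $r^{t+2}$. By \eqref{eq:dir},
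$$\|\chi\|_M^2\le\chi^\top Md^t\le h(F_t-F_{t+1}),\qquad\chi^\top Md^{t+1}=hF_{t+1}.$$
In particular, $F_t$ is nonincreasing. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
$$F_{t+1}\le h^{-1/2}(F_t-F_{t+1})^{1/2}(Q_{t+1}-Q_{t+2})^{1/2}.$$
Sum over $t=k,\dots,k+j-1$ and use the Cauchy--Schwarz inequality again:
$$jF_{k+j}\le(F_kQ_{k+1}/h)^{1/2}\le(\bar R/h)^{1/2}F_k.$$
So $F_t$ is at least halved every $\lceil2\sqrt{\bar R/h}\,\rceil$ steps. Finally, $F_0\le n\|M\|\bar R$ and $0\le\beta^t\le M^{-1}r^t\le\|M^{-1}\|F_t\one$. This proves (3).
\end{proof}

\begin{Theorem}\label{thm:sym}
Under the assumptions of Theorem~\ref{thm:gen}, let $K$ be symmetric, and let $\kappa$ be at least the ratio of the largest to the smallest positive eigenvalue of $I-K$. Then
$$\PP\Big(\|\xi\|_\infty\le\Lambda\ \text{ and }\ \IT>C\,\frac{\sqrt{\Lambda(R+\Lambda)}}\sigma\,\log(n\kappa)\Big)\le\delta.$$
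\end{Theorem}
\begin{proof}
If $S$ is empty, then $\IT\le2$ by \eqref{eq:stop}. Otherwise let $M$ be the principal submatrix of $I-K$ indexed by $S$. It is a symmetric $Z$-matrix with $M\one\ge0$. It is also positive definite, with condition number at most $n\kappa$. This is clear if $\rho(K)<1$. In the singular case, the null space of $I-K$ is spanned by $\one$ and $S$ is a proper subset. The claim then follows because every $x$ supported on $S$ has squared distance at least $\|x\|^2/n$ from that null space.

Put $h=3\Lambda$, $\bar R=R+3\Lambda$ and $a_i=x_i^*+\xi_i+\Lambda$ for $i\in S$. The vector $a$ is $\mathcal G$-measurable. On the event $\|\xi\|_\infty\le\Lambda$,
\begin{equation}\label{eq:a}
0<u_i\le a_i\le u_i+2\Lambda,\qquad a_i\le\bar R\qquad(i\in S).
\end{equation}
Whenever $0<a\le\bar R\one$, take $\beta^0,\dots,\beta^m$ from Lemma~\ref{lem:bar} with $\kappa'=n\kappa$, and extend them by zero outside $S$. In all other cases set them to zero. These vectors are $\mathcal G$-measurable. On the event $\|\xi\|_\infty\le\Lambda$ they are barriers, by \eqref{eq:a} and Lemma~\ref{lem:bar}(1).

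We may assume $\bar R/h\le n^2$, since otherwise the asserted bound exceeds $2n+2$. Then $m=O(\sqrt{1+R/\Lambda}\,\log(n\kappa))$, and for the same reason we may assume $m<n$.

Apply Lemma~\ref{lem:key} to each of $\beta^1,\dots,\beta^m$ with $\varepsilon=\sigma$, and to $\beta=0$ with $\varepsilon=\sigma\delta/(2n)$. In each case take $\Delta=7\Lambda$ and failure probability $\delta/(2n)$. Each bound \eqref{eq:key} is then $O(\Lambda/\sigma)$. With probability at least $1-\delta$, all $m+1$ conclusions hold and no $u_i$ lies in $(0,\sigma\delta/(2n)]$. Assume this, and assume $\|\xi\|_\infty\le\Lambda$.

Say that iteration $k\ge1$ has \emph{reached stage} $t$ if
$$x_i^k<0\quad\Longrightarrow\quad u_i\le\beta_i^t+\sigma.$$
Iteration $1$ has reached stage $0$. Suppose that iteration $k$ has reached stage $t<m$, and let $i\in S$ satisfy $x_i^k<0$. By \eqref{eq:a} and $\sigma\le\Lambda$, we have $\beta_i^t\ge a_i-h$. Lemma~\ref{lem:bar}(2) then gives
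$$u_i-\beta_i^{t+1}\le\sigma+2h\le7\Lambda.$$
For $i\notin S$ the left-hand side is zero. So Lemma~\ref{lem:key} applies to $\beta^{t+1}$ and the starting point $x^{k-1}$. Hence stage $t+1$ is reached after $O(\Lambda/\sigma)$ further iterations.

At stage $m$, $x_i^k<0$ implies $u_i\le h+\sigma\le4\Lambda$. The application of Lemma~\ref{lem:key} to $\beta=0$, together with \eqref{eq:stop}, finishes the iteration in $O(\Lambda/\sigma)$ more steps. The total is $O((m+1)\Lambda/\sigma)$.
\end{proof}

\begin{Remark}
If $A$ is symmetric, then so is $K=2(A+I)^{-1}$. The eigenvalues of $I-K$ are $\mu/(\mu+2)$, where $\mu\ge0$ runs over the eigenvalues of $A-I$. Hence $\kappa$ may be taken to be the ratio of the largest to the smallest positive eigenvalue of $A-I$.
\end{Remark}

The bounds announced in the introduction follow.

\begin{Corollary}\label{cor:main}
Assume \eqref{eq:K}, and let the $\xi_i$ be independent Laplace variables of scale $\sigma$. Then \eqref{eq:intro1} holds, and \eqref{eq:intro2} holds if $K$ is symmetric. If instead the $\xi_i$ are independent centered Gaussian variables with standard deviation $\sigma$, the same is true with $\sigma/\sqrt{\log n}$ in place of $\sigma$. All these bounds also hold for $\IT$ itself with probability $1-O(1/n)$.
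\end{Corollary}
\begin{proof}
Since $\IT\le2n+2$, it suffices to prove the last statement. Take $\delta=1/n$ and $\ell=\log(2n^2)$. For Laplace noise, use $\Lambda=\sigma\ell$ and $\PP(\|\xi\|_\infty>\Lambda)\le ne^{-\ell}$.

For the Gaussian density $\varphi$, put $\Lambda=\sigma\sqrt{2\ell}$ and $\sigma'=\sigma/\sqrt{2\ell}$. Then $\Lambda=2\sigma'\ell$ and $\PP(\|\xi\|_\infty>\Lambda)\le2ne^{-\ell}$. Replace $\varphi(t)$ by $\varphi(\Lambda)e^{-(t-\Lambda)/\sigma'}$ for $t>\Lambda$. The resulting function has integral at most $1+1/n$, and after normalization it satisfies \eqref{eq:noise} with $\sigma'$. On the cube $\|\xi\|_\infty\le\Lambda$, the joint Gaussian density is at most $(1+1/n)^n\le e$ times the new joint density. Now apply Theorems~\ref{thm:gen} and~\ref{thm:sym} to the new density.
\end{proof}

Finally, let $M$ be an $M$-matrix with $M\one\ge0$, and consider the obstacle problem
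\begin{equation}\label{eq:obs}
\min\{My-c,\ y-g\}=0,\qquad g=\bar g+\xi.
\end{equation}
Given an active set, the primal-dual active set method solves $y_i=g_i$ on that set and $(My-c)_i=0$ elsewhere. Its next active set is $\{i:(My-c)_i>(y-g)_i\}$.

\begin{Corollary}\label{cor:obs}
Let $\bar y$ solve \eqref{eq:obs} for $\xi=0$, and put $R=\|\bar y-\bar g\|_\infty$. The bounds of Corollary~\ref{cor:main} hold for the number of linear systems that this method needs to solve \eqref{eq:obs}, from the worst initial active set. For symmetric $M$, $\kappa$ is its condition number.
\end{Corollary}
\begin{proof}
Put $\alpha=\max_iM_{ii}$, $K=I-M/\alpha$ and $x=y-g-(My-c)/\alpha$. Then \eqref{eq:K} holds with $\rho(K)<1$. If $Z$ is the diagonal indicator matrix of the inactive set, the linear system gives
$$Zx=y-g,\qquad x=(c-Mg)/\alpha+KZx.$$
The next active set is $\{i:x_i<0\}$. By Lemma~\ref{lem:prob}(1), the method is almost surely the iteration in \eqref{eq:fix}, with $\bar q=(c-M\bar g)/\alpha$ and $\bar x^+=\bar y-\bar g$. It finds $y$ after at most $\IT+1$ systems.
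\end{proof}

\begin{Remark}
Take $M=I-\vartheta P$ with $P$ stochastic and $0<\vartheta<1$, and let $c=0$ and $\bar g\in[0,1]^n$. Then $R\le1$, and the method is policy iteration for optimal stopping. With Laplace noise on the payoffs, it needs $O(1/\sigma+\log n)$ expected iterations for every Markov chain and every discount factor.

For the five-point Laplacian on a square, with mesh width $h$, bounded data and Laplace noise on the obstacle, the bound is $\sigma^{-1/2}$ up to powers of $\log(1/h)$ when $\sigma\le1$. Even for $\sigma=h^2$, this gives exact termination in about $h^{-1}$ iterations, whereas $n$ is of order $h^{-2}$.
\end{Remark}

\section{Examples}\label{sec:ex}
This section shows that the bounds are sharp. The examples are analyzed exactly, and no numerical computations are used. Both satisfy \eqref{eq:conda} and \eqref{eq:norm}. We take $n$ sufficiently large, $x^0=-\one$ and $\bar b=-(A-I)\bar g$ with $\bar g\le0$. Then $\bar x=-\bar g$ and $b=-(A-I)g$, where $g=\bar g+\xi$. In terms of $y=x^{k+1}+g$, a step of GNM reads
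\begin{equation}\label{eq:y}
(A-I)y+(I-\mathcal D(x^k))(y-g)=0.
\end{equation}
Since $A-\mathcal D(x^k)$ is an $M$-matrix, \eqref{eq:norm} implies $\|y\|_\infty\le\|g\|_\infty$.

\begin{Example}\label{ex:bi}
Let $A-I$ be lower bidiagonal, with $\gamma>0$ on the diagonal and $-\gamma$ below it. Put $y_0=g_0=0$. For $j\ge0$, call $i>j$ a \emph{$j$-record} if $g_i<g_j$ and $g_{i'}<g_i$ for all $j<i'<i$. Let $r(g)$ be the largest number of $j$-records for a single $j$. We claim that
\begin{equation}\label{eq:records}
\IT\ge r(g)\qquad\text{if }\gamma\|g\|_\infty<\min_{i\ne j}|g_i-g_j|.
\end{equation}

By \eqref{eq:y}, $y_i$ is a convex combination of $y_{i-1}$ and $g_i$, with positive weight on $y_{i-1}$. So $x_i^{k+1}$ has the sign of $y_{i-1}-g_i$. If $x_i^k<0$, then also $|y_i-g_i|\le\gamma\|g\|_\infty$. Let $i_1<\dots<i_r$ be the $j$-records. If $x^k_{i_l}<0$, then $y_i\le g_{i_l}+\gamma\|g\|_\infty$ for $i_l\le i<i_{l+1}$, and so $x^{k+1}_{i_{l+1}}<0$. By induction, $x^{r-1}_{i_r}<0$. At the solution, $y_i$ is nondecreasing in $i$ and $y_j\ge g_j-\gamma\|g\|_\infty$, so $x^*_{i_r}>0$. This proves \eqref{eq:records}.

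For noise with a density, Fatou's lemma now gives $\EE\,\IT\ge\frac12\EE\,r(g)$ for some $\gamma>0$. We make three choices of $\bar g$.

(i) Let $\bar g=0$, let the $\xi_i$ be identically distributed, and let $j\ge1$ be the position of the largest $\xi_i$. Then $j$ is uniformly distributed, and the later entries are in random order. Hence
$$\EE\,r(g)\ge\frac1n\sum_{j=1}^n\sum_{l=1}^{n-j}\frac1l=\sum_{l=2}^n\frac1l\ge\frac12\log n.$$

(ii) Suppose that an integer $B\ge1$ and numbers $a\ge0$, $h>0$ satisfy
$$\PP(\xi_i>a)=\frac1{2B},\qquad\PP(\xi_i>a+dh)\le\frac{e^{-d}}{2B}\quad(d\ge1).$$
Split the first $mB\le n$ indices into $m$ consecutive blocks of length $B$. Put $\bar g_i=-a-(m+1-l)h$ on block $l$, and $\bar g_i=0$ after the last block. Block $l$ contains a $0$-record if two independent events occur. The first is that exactly one of its $\xi_i$ exceeds $a$, and by less than $h$. The second is that, for every $d\ge1$, all $\xi_i$ in block $l-d$ are at most $a+dh$. The probability of both is at least
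$$\frac{1-e^{-1}}4\Big(1-\frac1{2(e-1)}\Big)>\frac1{10}.$$
So $\EE\,r(g)\ge m/10$, while $\bar x\le(a+mh)\one$.

For Laplace noise and $R/\sigma\le n$, take $B=1$, $a=0$, $h=\sigma$ and $m=\lfloor R/\sigma\rfloor$. The better of (i) and (ii) gives an instance with
$$\EE\,\IT=\Omega(R/\sigma+\log n).$$
For Gaussian noise, take $B=\lceil n^{1/4}\rceil$. Then $a$ has order $\sigma\sqrt{\log n}$, and we may take $h=\sigma^2/a$. If $2a\le R\le\sigma\sqrt n$, choose $m=\lfloor R/(2h)\rfloor$. If $R<2a$, use (i). The better of the two instances has
$$\EE\,\IT=\Omega(R\sqrt{\log n}/\sigma+\log n).$$

(iii) Let the $\xi_i$ be uniform on $[0,\sigma]$, and put $\bar g_i=-2\sigma+\sigma(i-1)/n$, so that $R=2\sigma$. Let $m=\lfloor\sqrt n\rfloor$. An index $i$ is a $0$-record if $\xi_i$ exceeds $\sigma(1-m/n)$ and none of the preceding $m-1$ variables does. This has probability at least $m/(en)$. Hence $\EE\,\IT=\Omega(\sqrt n)$, and a bound on the density alone cannot replace \eqref{eq:noise}.
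\end{Example}

\begin{Example}\label{ex:tri}
Consider Laplace noise, and put $\Lambda=\sigma\log(2n)$. For $R\ge3\Lambda$, let
$$m=\min\Big\{n,\Big\lfloor\sqrt{R/(3\Lambda)}\Big\rfloor\Big\},\qquad\gamma=\frac1{32m^2},\qquad\bar g_i=-3\Lambda\min\{i,m\}^2.$$
Let $A-I=\gamma\,\mathrm{tridiag}(-1,2,-1)$. Then $\bar x\le R\one$ and $\kappa=O(n^2)$. With probability at least $1/2$ we have $\|\xi\|_\infty\le\Lambda$. In that case $x^*=-g>0$ and $\|g\|_\infty\le4\Lambda m^2$.

If $x_i^k<0$, then \eqref{eq:y}, with $y_0=y_{n+1}=0$, gives
$$2x_i^{k+1}=\gamma(y_{i-1}-2y_i+y_{i+1}),\qquad|y_i-g_i|\le2\gamma\|g\|_\infty\le\Lambda/4.$$
Suppose that $1<i<m$ and that $x^k$ is negative at $i-1$, $i$ and $i+1$. Then the second difference of $y$ at $i$ is at most $-6\Lambda+4\Lambda+\Lambda<0$, so $x_i^{k+1}<0$. By induction, $x_i^k<0$ for $k<i\le m-k$. Hence $\IT\ge m/2$ on this event, and
$$\EE\,\IT=\Omega\Big(\min\Big\{n,\sqrt{\frac R{\sigma\log n}}\Big\}\Big).$$
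\end{Example}

Example~\ref{ex:bi} matches \eqref{eq:intro1} and its Gaussian version up to constant factors, in the ranges stated in the introduction. Example~\ref{ex:tri} matches \eqref{eq:intro2} up to logarithmic factors.

\section{Conclusions}\label{sec:con}
Consider the two matrix classes of \cite{Tang}, normalized by \eqref{eq:norm}, and shift the kinks by Laplace noise of scale $\sigma$. For $R/\sigma\le n$, the worst expected number of iterations of GNM has the exact order $R/\sigma+\log n$. The conditioning of $A-I$ plays no role, and the singular case behaves like the nonsingular one. For symmetric matrices, $R/\sigma$ can be replaced by its square root, at the cost of factors logarithmic in $n$ and $\kappa$.

The constants in the proofs are large, so the bounds describe orders of growth and do not predict the counts in a particular experiment. The exact logarithmic factors in the symmetric case remain open.

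\end{document}
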